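# Sharp Rates for Learning Low-Dimensional Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many triplet comparisons are needed to learn a Mahalanobis metric on $\mathbb R^p$ with nuclear norm at most $\lambda$ and triplet differences at most $\gamma$. For Lipschitz losses and features in the unit ball whose second moment matrix has norm at most $\mu$, Jain, Mason and Nowak proved an excess risk bound with leading term $\sqrt{\lambda^2\mu\log p/m}$ after $m$ comparisons. For the same estimator, 1) we replace $\lambda^2\mu\log p$ by
$$\min\Big\{\lambda^2\mu\log\Big(e+\frac{\gamma}{\lambda\mu}\Big),\ \lambda^{4/3}\gamma^{2/3},\ \gamma^2p^2\Big\};$$
2) we show that this expression gives the minimax sample complexity up to absolute constants; and 3) for arbitrary features we prove the rate $\gamma\sqrt{d_*p_*/m}$, where $d_*$ and $p_*$ are an effective rank and an effective dimension computed from the feature covariance. The last bound has no logarithm, and it improves the earlier rate polynomially when the spectrum decays.

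## 1 Low-Dimensional Metric Learning

Suppose that $n$ items have known features $x_i\in\mathbb R^p$, and that respondents report, with noise, whether item $i$ is closer to item $j$ or to item $k$. The task is to find a positive semidefinite (psd) matrix $K$ whose squared distances
$$d_K(i,j)=(x_i-x_j)^TK(x_i-x_j)$$
predict these reports. Jain, Mason and Nowak [1] analyzed empirical risk minimization under two constraints. The nuclear norm of $K$ is at most $\lambda$, and the differences $d_K(i,j)-d_K(i,k)$ are bounded by $\gamma$. For an $L$-Lipschitz loss and $m$ comparisons, their main theorem bounds the excess risk with a leading term of order
$$L\sqrt{\frac{\lambda^2\mu\log p}{m}},\qquad \mu=\frac{\|XX^T\|}{n},\quad X=[x_1,\dots,x_n]. \tag{1}$$
This bound leaves several questions open:

- Is the factor $\log p$ necessary?
- Does the constraint $\gamma$, which is absent from (1), affect the leading term?
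- Does learning become easier when the eigenvalues of the feature covariance decay?

We answer them as follows.

1. We sharpen (1) without changing the estimator or the assumptions (Theorem 2.1). The correct logarithm depends on $\gamma/(\lambda\mu)$ instead of $p$. For small $\gamma$, the exponent of $\lambda$ in the sample complexity drops from $2$ to $4/3$, uniformly in the dimension.
2. We prove a lower bound that matches all three regimes of the new bound, including the logarithm (Theorem 2.3).
3. We give a bound in terms of the whole covariance spectrum, with no assumption on the features (Theorem 2.2). It is optimal up to one logarithm for every spectrum, and up to constants for summable power laws (Theorem 2.4).

### 1.1 Comparison with Previous Work

To our knowledge, (1) is the best existing bound for this class with general features and Lipschitz losses. The lower bound in [1] is stated for one choice of the parameters and omits the logarithm. Tatli et al. [3] extend the theory to items drawn from the unit ball of a reproducing kernel Hilbert space. They obtain the rate $L\lambda\sqrt{\log m/m}$ under a nuclear norm constraint and $L\lambda/\sqrt m$ under a Frobenius constraint. Neither rate uses $\gamma$ or the spectrum. Bounds for labelled pairs, including bounds that adapt to intrinsic dimension, appear in [4, 5, 6]. Olson et al. [7] analyze low-rank recovery in the Bradley–Terry model from a constant fraction of all triplets.

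Logarithms have been reduced or removed in related problems. The intrinsic-dimension Bernstein inequality [8, Ch. 7] replaces $p$ by an effective rank, which is still of order $p$ for isotropic features. Logarithm-free bounds for matrix completion appear in [9, 10]. Arvanitakis et al. [11] remove a logarithm from the VC dimension of triplet embeddings with a margin. These last three works have no feature vectors.

Our proofs borrow several ideas. The potential in Lemma 3.3 is a shifted and constrained form of the $\ell_{1-1/q}$ regularizer of Allen-Zhu, Liao and Orecchia [12]. Audibert and Bubeck [13] used its scalar analogue to remove a logarithm from bandit regret. Theorem 2.2 uses Gaussian projection to a line, a classical device that also drives [11] and is related to the use of Grothendieck's inequality in [9]. The quantity $p_*$ is an effective dimension of the kind used for kernel methods [14]. The splitting of a Gram matrix along the centering matrix comes from [1, 2].

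## 2 The Metric Learning Problem

Fix $n\ge3$ items. The sample consists of $m$ independent, identically distributed pairs $(t_s,y_s)$. The triplet $t_s=(i_s,j_s,k_s)$ is uniform over ordered triples of distinct items. The label $y_s\in\{\pm1\}$ has an arbitrary conditional distribution given $t_s$. In [1] triplets are listed with $j<k$. This is equivalent, since swapping $j$ and $k$ while flipping the label changes none of the losses below.

**Objective 1:** Predict nearly as well as the best metric in the class.

**Objective 2:** When a metric in the class generates the labels, estimate that metric.

### 2.1 Definitions and Notation

For $t=(i,j,k)$, let $M_t(K)=d_K(i,j)-d_K(i,k)$. The class is
$$\mathcal K_{\lambda,\gamma}=\{K\succeq0:\ \|K\|_*\le\lambda,\ \max_t|M_t(K)|\le\gamma\}.$$
The last constraint is displayed without absolute values in [1], but the proofs there use the two-sided form.

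For an $L$-Lipschitz loss $\ell$, put
$$R(K)=\mathbb E\,\ell(yM_t(K)),\qquad \widehat R(K)=\frac1m\sum_{s=1}^m\ell(y_sM_{t_s}(K)).$$
Let $K^*$ and $\widehat K$ minimize $R$ and $\widehat R$, respectively, over $\mathcal K_{\lambda,\gamma}$. The excess risk is $\mathcal E=R(\widehat K)-R(K^*)$.

Let $V=I-\frac1n\mathbf 1\mathbf 1^T$. The feature covariance $\Sigma=\frac1nXVX^T\preceq\frac1nXX^T$ has eigenvalues $\mu_1\ge\dots\ge\mu_p$, and we set $\mu_j=0$ for $j>p$. For a function $h$ of triplets, $\|h\|_2^2=\mathbb E\,h(t)^2$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

### 2.2 Sample Complexity of Learning Metrics

When all $\|x_i\|\le1$, the nuclear norm constraint implies $|M_t(K)|\le4\lambda$. The condition $\gamma\le4\lambda$ below therefore loses no generality.

**Theorem 2.1.** *Suppose that $\max_i\|x_i\|\le1$, $\mu_1\le\mu$ and $0<\gamma\le4\lambda$. Define*
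$$\mathcal C=\min\Big\{\lambda^2\mu\log\Big(e+\frac{\gamma}{\lambda\mu}\Big),\ \lambda^{4/3}\gamma^{2/3},\ \gamma^2p^2\Big\}.$$
*Then $\mathbb E\,\mathcal E\le150L\sqrt{\mathcal C/m}$, and with probability at least $1-\delta$,*
$$\mathcal E\le150L\sqrt{\frac{\mathcal C}{m}}+L\gamma\sqrt{\frac{8\log(1/\delta)}{m}}.$$
*Inside the logarithm in $\mathcal C$, one may replace $\gamma$ by $\gamma\operatorname{tr}\Sigma\le\gamma$.*

Since $\operatorname{tr}\Sigma\le p\mu$, the refined logarithm is at most $\log(e+4p)$. Up to an absolute constant, the theorem is thus never weaker than that of [1]. The logarithm is bounded whenever $\gamma=O(\lambda\mu)$.

**The Isotropic Case.** As in [1], take independent $x_i\sim\mathcal N(0,I/p)$, and let $K^*$ be $p/\sqrt d$ times a fixed rank-$d$ projection, so that $\lambda=p\sqrt d$. Suppose $p\le n\le e^p$. With high probability $\max_i\|x_i\|=O(1)$ and $\mu_1=O(1/p)$. Each $d_{K^*}(i,j)$ is distributed as $2\chi_d^2/\sqrt d$, so we may take $\gamma=O(\sqrt d+\log n/\sqrt d)$. After a constant rescaling, Theorem 2.1 gives
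$$\mathbb E\,\mathcal E=O\left(L\sqrt{\frac{dp\,\log(e+d^{-1}\log n)}{m}}\right).$$
For $d\ge\log n$ this is $O(L\sqrt{dp/m})$, the rate suggested by counting degrees of freedom.

The same count extends to arbitrary features. Define the *effective rank* and the *effective dimension* by
$$d_*=\max\Big\{1,\ \max_{1\le r\le p}\min\Big(r,\frac{\lambda^2\mu_r^2}{\gamma^2}\Big)\Big\},\qquad p_*=\sum_{j=1}^p\min\Big(1,\frac{\lambda\mu_j}{\gamma\sqrt{d_*}}\Big). \tag{2}$$
For example, if every $\mu_j=1/p$ and $\lambda=\gamma p\sqrt d$ with $1\le d\le p$, then $d_*=d$ and $p_*=p$.

**Theorem 2.2.** *For every $X$ and all $\lambda,\gamma>0$, we have $\mathbb E\,\mathcal E\le100L\gamma\sqrt{d_*p_*/m}$. With probability at least $1-\delta$,*
$$\mathcal E\le100L\gamma\sqrt{\frac{d_*p_*}{m}}+L\gamma\sqrt{\frac{8\log(1/\delta)}{m}}.$$

**Decaying Spectra.** Let $\gamma=1$, $\lambda\ge1$ and $\mu_j\asymp j^{-\beta}$ with $\beta>1$. Then $d_*$ and $p_*$ are both $O_\beta(\lambda^{2/(2\beta+1)})$. The sample complexity is of order at most $\lambda^{4/(2\beta+1)}$, where (1) gives $\lambda^2\log p$. For $\beta=2$, the exponent falls from $2$ to $4/5$.

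For the lower bounds we use likelihood losses, as in [1]. A *link* is a nondecreasing function $f:\mathbb R\to(0,1)$ with $f(-z)=1-f(z)$. A metric $K$ generates labels by $\mathbb P(y=1\mid t)=f(M_t(K))$, and the associated loss is $\ell_f=-\log f$. Write $R_K$ for the resulting risk, which $K$ minimizes, and $L_f$ for the Lipschitz constant of $\ell_f$. Set
$$\mathfrak M_m(X)=\sup_{f:\,0<L_f<\infty}\ \frac1{L_f}\ \inf_{\widetilde K}\ \sup_{K\in\mathcal K_{\lambda,\gamma}}\mathbb E_K\big[R_K(\widetilde K)-R_K(K)\big].$$
The infimum is over all estimators, including those with values outside the class. Theorems 2.1 and 2.2 bound $\mathfrak M_m(X)$ from above.

**Theorem 2.3.** *Let $p\ge48$, $1/p\le\mu\le1$ and $0<\gamma\le4\lambda$. There are items in the unit ball of $\mathbb R^p$ with $\|XX^T\|/n\le\mu$ such that, for every $m$,*
$$\mathfrak M_m(X)\ge c\min\Big\{\sqrt{\frac{\mathcal C}{m}},\ \lambda\mu,\ \frac{\gamma}{\sqrt{\log p}}\Big\}.$$

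Combining this with Theorem 2.1 gives the sample complexity.

**Corollary 2.3.1.** *For these parameters and $\epsilon<c\min\{\lambda\mu,\gamma/\sqrt{\log p}\}$, the worst-case number of comparisons needed for expected excess risk $L\epsilon$ is $\Theta(\mathcal C/\epsilon^2)$.*

Some restriction on $\epsilon$ is necessary, because every member of the class has excess risk at most $L\min\{12\lambda\mu,2\gamma\}$.

The next theorem treats a prescribed spectrum. Say that $X$ is *dominated* by a sequence if each eigenvalue of $\Sigma$ is at most the corresponding term. The product $d_*p_*$ is nondecreasing in each $\mu_j$, so Theorem 2.2 remains valid with (2) computed from a dominating sequence.

**Theorem 2.4.** *Fix $\lambda,\gamma>0$ and any sequence $\mu_1\ge\dots\ge\mu_p>0$, and define $d_*,p_*$ by (2).*

*(a) Some dominated $X$ satisfies, for all sufficiently large $m$,*
$$\mathfrak M_m(X)\ge\frac{c\gamma}{\log(ep)}\sqrt{\frac{d_*p_*}{m}}.$$
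*When $d_*\ge48$, it suffices that $m\ge d_*p$.*

*(b) If $d_*\ge48$, some dominated $X$ satisfies $\mathfrak M_m(X)\ge c\gamma\min\{1,d_*/\sqrt m\}$ for every $m$.*

Part (b) matches Theorem 2.2 up to constants when $p_*=O(d_*)$, as for the power laws above. We do not close the logarithmic gap in part (a).

Optimality here is over the family of Lipschitz losses, which is the hypothesis of the upper bounds. The hard link depends on $m$, and a fixed strongly convex loss may allow faster convergence.

### 2.3 Sample Complexity Bounds for Identification

The argument of [1] converts prediction bounds into recovery bounds. We record the form that fits our theorems.

**Corollary 2.5.** *Let $n\ge2p+1$. Suppose that $K^*\in\mathcal K_{\lambda,\gamma}$ generates the labels through a link with $f'\ge C_f>0$ on $[-\gamma,\gamma]$, and that $\ell=\ell_f$ is $L$-Lipschitz. Then*
$$\mathbb E\,\|\Sigma^{1/2}(\widehat K-K^*)\Sigma^{1/2}\|_F^2\le\frac{75L\gamma}{C_f^2}\sqrt{\frac{d_*p_*}{m}}.$$
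*Under the hypotheses of Theorem 2.1, the bound $113LC_f^{-2}\sqrt{\mathcal C/m}$ also holds.*

We make no optimality claim for this corollary.

### 2.4 Applications to Ordinal Embedding

Ordinal embedding is the case $X=I_n$, where $\mu_1=1/n$. For $\lambda=\gamma n\sqrt d$ with $d\ge1$, Theorem 2.2 gives the rate $L\gamma\sqrt{dn/m}$, without the factor $\sqrt{\log n}$ of [1, 2]. For Gram matrices with bounded entries, that factor can also be removed using [9].

For smaller budgets $\lambda=\gamma v$ with $1\le v\le n$, Theorem 2.1 gives the rate
$$L\gamma v\sqrt{\frac{\log(e+n/v)}{nm}}.$$
In this regime the hard instance in Theorem 2.3 is $X=I_n$ itself. The remaining logarithm is therefore necessary already for ordinal embedding.

## 3 Supplementary Materials: Proof of Results

### 3.1 Proof of Theorem 2.1

Write $\mathcal K=\mathcal K_{\lambda,\gamma}$ and $v_s=x_{i_s}-x_{j_s}$. Then
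$$\mathbb E\,v_sv_s^T=\frac{2n}{n-1}\Sigma\preceq3\Sigma. \tag{3}$$
Hence $\mathbb E|M_t(K)|\le6\lambda\mu_1$ on $\mathcal K$, and $\mathcal E\le12L\lambda\mu_1$ always.

Let $\varepsilon_s$ be independent uniform signs. We use the contraction inequality [15, Lemma 26.9]: for $L$-Lipschitz functions $\phi_s$ and a bounded set $T\subset\mathbb R^m$,
$$\mathbb E\sup_{a\in T}\sum_s\varepsilon_s\phi_s(a_s)\le L\,\mathbb E\sup_{a\in T}\sum_s\varepsilon_sa_s.$$
The pairs $(i_s,j_s)$ and $(i_s,k_s)$ have the same law, so
$$\mathfrak R:=\frac1m\mathbb E\sup_{K\in\mathcal K}\sum_s\varepsilon_sM_{t_s}(K)\le\frac2m\mathbb E\sup_{K\in\mathcal K}\sum_s\varepsilon_sv_s^TKv_s. \tag{4}$$

**Lemma 3.1.** *We have $\mathbb E\,\mathcal E\le2L\mathfrak R$. With probability at least $1-\delta$, $\mathcal E\le2L\mathfrak R+L\gamma\sqrt{8\log(1/\delta)/m}$.*

*Proof.* The excess risk is at most
$$\Psi=\sup_{K\in\mathcal K}\big[(R-\widehat R)(K)-(R-\widehat R)(K^*)\big].$$
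Symmetrization and contraction give $\mathbb E\Psi\le2L\mathfrak R$. Replacing one observation changes $\Psi$ by at most $4L\gamma/m$, so McDiarmid's inequality gives the second claim. ∎

**Lemma 3.2.** *For $K\in\mathcal K$, the numbers $d_K(i,j)$ with $i\ne j$ lie in an interval of length $2\gamma$.*

*Proof.* The values on two pairs that share an item differ by at most $\gamma$. Two disjoint pairs both meet a third pair. ∎

The next lemma takes the place of the matrix Bernstein inequality used in [1]. Its potential is maximized over the constraint set itself, which allows the bound on $u^TKu$ to enter.

**Lemma 3.3.** *Let $\mathcal K$ be a nonempty compact convex set of psd matrices of trace at most $\lambda$. Let $u,u_1,\dots,u_m$ be i.i.d. vectors taking finitely many values in the unit ball. Suppose that, for some $a,\tau,D>0$ and all $K\in\mathcal K$,*
$$\mathbb E\|u\|^2\le\tau,\qquad \mathbb E\,u^TKu\le a,\qquad u^TKu\le D.$$
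*Let $q\ge\max\{2,\log(1+D\tau/a)\}$ be an integer. If $m\ge eq\lambda/a$, then*
$$\mathbb E\sup_{K\in\mathcal K}\sum_s\varepsilon_su_s^TKu_s\le4\sqrt{eq\lambda am}.$$

*Proof.* Put $\xi=a/\tau$, $b=e\xi^{1/q}$ and $\mathcal Y=\mathcal K+\xi I$. For each $Y\in\mathcal Y$, the quantity $y=u^TYu$ satisfies
$$y^{1/q}\le(D+\xi)^{1/q}\le b,\qquad \mathbb Ey\le2a.$$
For symmetric $Z$, define
$$\Phi(Y)=\frac q{q-1}\operatorname{tr}Y^{1-1/q},\qquad F(Z)=\max_{Y\in\mathcal Y}\{\langle Z,Y\rangle+\Phi(Y)\}.$$
The function $\Phi$ is concave on positive definite matrices, with gradient $Y^{-1/q}$. For every $H\succ0$, its tangent at $H^q$ gives
$$\Phi(Y)\le\langle H^{-1},Y\rangle+\frac{\operatorname{tr}H^{q-1}}{q-1},\qquad\text{with equality at }Y=H^q. \tag{5}$$

*One step.* Fix $Z$, let $Y$ attain $F(Z)$, and put $H=Y^{1/q}$. Fix a value of $u$ and a real number $\theta$ with $|\theta|\le1/(2qb)$. We claim that
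$$F(Z+\theta uu^T)\le F(Z)+\theta y+2q\theta^2by. \tag{6}$$
Hölder's inequality in an eigenbasis of $H$, together with $\|u\|\le1$, gives
$$u^TH^lu\le y^{l/q}\qquad(0\le l\le q). \tag{7}$$
In particular $h=u^THu\le b$ and $|\theta h|\le1/4$. The matrix
$$\widetilde H=(H^{-1}-\theta uu^T)^{-1}=H+\beta ww^T,\qquad w=Hu,\quad\beta=\frac\theta{1-\theta h},$$
is therefore positive definite. Moreover $|\beta|\le\frac43|\theta|$ and $|\beta-\theta|\le\frac43\theta^2b$.

By first-order optimality, $Y$ maximizes $\langle Z+H^{-1},\cdot\rangle$ on $\mathcal Y$. Apply (5) with $\widetilde H$, and then its equality case with $H$:
$$F(Z+\theta uu^T)\le\langle Z+H^{-1},Y\rangle+\frac{\operatorname{tr}\widetilde H^{q-1}}{q-1}=F(Z)+\frac{\operatorname{tr}\widetilde H^{q-1}-\operatorname{tr}H^{q-1}}{q-1}.$$

Now expand $(H+\beta ww^T)^{q-1}$. There are $\binom{q-1}k$ words with $k\ge1$ factors $ww^T$. The trace of each has the form
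$$\prod_{l=1}^ku^TH^{a_l+2}u,\qquad a_l\ge0,\quad\sum_la_l=q-1-k.$$
For $k=1$ this equals $y$. For every $k\ge1$ we have $a_l+2\le q$, so by (7) it lies between $0$ and $y^{1+(k-1)/q}\le yb^{k-1}$. Since $(q-1)|\beta|b\le1$,
$$\frac{\operatorname{tr}\widetilde H^{q-1}-\operatorname{tr}H^{q-1}}{q-1}\le\beta y+y\sum_{k\ge2}\frac{((q-1)b)^{k-1}|\beta|^k}{k!}\le\beta y+(e-2)(q-1)\beta^2by.$$
The two bounds on $\beta$ now give (6).

*Summation.* Take $\theta=b^{-1}\sqrt{e\lambda/(4qam)}$. The hypothesis on $m$ ensures $\theta\le1/(2qb)$. Let $Z_s=\theta\sum_{l\le s}\varepsilon_lu_lu_l^T$. The maximizer for $Z_{s-1}$ is independent of $(\varepsilon_s,u_s)$, so the linear term in (6) has mean zero. Therefore
$$\mathbb EF(Z_m)\le F(0)+4q\theta^2bam.$$
On $\mathcal Y$, monotonicity of the eigenvalues and the tangent at $\xi I$ give
$$\Phi(\xi I)\le\Phi(Y)\le\Phi(\xi I)+\lambda\xi^{-1/q}=\Phi(\xi I)+e\lambda/b.$$
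Since $\mathbb E\operatorname{tr}Z_m=0$, it follows that
$$\mathbb E\sup_{K\in\mathcal K}\langle Z_m,K\rangle\le e\lambda/b+4q\theta^2bam.$$
Dividing by $\theta$ proves the lemma. ∎

*Proof of Theorem 2.1.* Let $\tau=\operatorname{tr}\Sigma\le1$. The case $\tau=0$ is trivial. Otherwise put
$$\Lambda=\log\Big(e+\frac{\gamma\tau}{\lambda\mu}\Big),\qquad q=\lceil\Lambda\rceil\in[2,2\Lambda].$$
Take $u_s=v_s/2$. By (3) and Lemma 3.2, the hypotheses of Lemma 3.3 on $u$ hold with $a=\lambda\mu$ and $D=a+\gamma/2$. Also $1+D\tau/a\le e^\Lambda$.

If $m\ge eq/\mu$, then (4) and Lemma 3.3 give
$$2L\mathfrak R\le64L\lambda\sqrt{eq\mu/m}\le150L\lambda\sqrt{\mu\Lambda/m},$$
and Lemma 3.1 applies. If $m<eq/\mu$, then $\mathcal E\le12L\lambda\mu\le12L\lambda\sqrt{eq\mu/m}$ always. This proves the bound with the first term of $\mathcal C$, in its refined form.

The other two terms follow from Theorem 2.2, which is proved independently below. Since $\operatorname{tr}\Sigma\le1$, we have $\mu_r\le1/r$, and so
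$$\min(\gamma\sqrt r,\lambda\mu_r)\le(\gamma\sqrt r)^{2/3}(\lambda/r)^{1/3}=\gamma^{2/3}\lambda^{1/3}.$$
Together with $\gamma\le4\lambda$, this yields $\gamma\sqrt{d_*}\le\gamma^{2/3}(4\lambda)^{1/3}$. Hence
$$\gamma^2d_*p_*\le\gamma\sqrt{d_*}\,\lambda\operatorname{tr}\Sigma\le4^{1/3}\lambda^{4/3}\gamma^{2/3}.$$
Finally, $d_*p_*\le p^2$ and $100\cdot4^{1/6}<150$. ∎

### 3.2 Proof of Theorem 2.2

Put $\rho=\gamma\sqrt{d_*}$, and let $r$ be the number of indices $j$ with $\lambda\mu_j>\rho$. Then
$$\lambda\mu_{r+1}\le\rho,\qquad r\le p_*,\qquad r\le d_*. \tag{8}$$
The last inequality holds because, when $r\ge1$, we have $\min(\gamma\sqrt r,\lambda\mu_r)\le\rho<\lambda\mu_r$.

Bounded triplet differences do not by themselves bound distances, as a large regular simplex shows. The next lemma shows that the spectrum limits the size of a nearly equilateral configuration.

**Lemma 3.4.** *If $n\ge2r+2$, every $K\in\mathcal K$ satisfies $\max_{i,j}d_K(i,j)\le8\rho$ and $\langle K,\Sigma\rangle\le3\rho$.*

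*Proof.* Let $\bar d$ be the average of $d_K(i,j)$ over $i\ne j$. Put $E_{ij}=d_K(i,j)-\bar d$ for $i\ne j$, and $E_{ii}=0$. A variable confined to an interval of length $2\gamma$ has variance at most $\gamma^2$, so Lemma 3.2 gives $\|E\|_F\le n\gamma$. Double centering the distance matrix gives
$$G:=VX^TKXV=\frac{\bar d}2V-\frac12VEV,\qquad\operatorname{tr}(VEV)=0. \tag{9}$$
Let $P$ be the projection onto the top $r$ right singular vectors of $XV$. Then
$$\operatorname{tr}(PG)\le\frac{\bar dr}2+\frac{n\gamma\sqrt r}2,\qquad\operatorname{tr}((I-P)G)=\langle K,XV(I-P)VX^T\rangle\le n\lambda\mu_{r+1}.$$
The two traces sum to $(n-1)\bar d/2$. By (8),
$$(n-1-r)\bar d\le n(\gamma\sqrt r+2\lambda\mu_{r+1})\le3n\rho.$$
Since $n-1-r\ge n/2$, we get $\bar d\le6\rho$. Thus $d_K(i,j)\le\bar d+2\gamma\le8\rho$ and $\langle K,\Sigma\rangle=\operatorname{tr}G/n\le3\rho$. ∎

*Proof of Theorem 2.2.* By Lemma 3.1, it suffices to show $\mathfrak R\le50\rho\sqrt{p_*/m}$.

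First suppose $n\le2r+1$. By Lemma 3.2, $M_t(K)=B_{ij}-B_{ik}$ for a symmetric array $B$ with entries in $[-\gamma,\gamma]$. Maximizing over all such arrays gives
$$\mathfrak R\le\frac{2\gamma}m\sum_{i<j}\mathbb E\Big|\sum_{s:\{i_s,j_s\}=\{i,j\}}\varepsilon_s\Big|\le2\gamma\sqrt{\binom n2\Big/m}.$$
By (8), $\binom n2\le3r^2\le3d_*p_*$, which settles this case.

Now suppose $n\ge2r+2$. Write $\|v\|_K=(v^TKv)^{1/2}$. By Lemma 3.4, $\|v_s\|_K\le\sqrt{8\rho}$, and squaring is $2\sqrt{8\rho}$-Lipschitz on this range. Contraction and (4) give
$$\mathfrak R\le\frac{4\sqrt{8\rho}}m\,\mathbb E\sup_{K\in\mathcal K}\sum_s\varepsilon_s\|v_s\|_K.$$
Let $A=I/\lambda+\Sigma/\rho$, so that $\langle A,K\rangle\le4$ on $\mathcal K$. For $g\sim\mathcal N(0,K)$, we have $\|v\|_K=\sqrt{\pi/2}\,\mathbb E|g^Tv|$ and $\mathbb E\|g\|_A\le2$. For every choice of signs and every $K\in\mathcal K$, it follows that
$$\sum_s\varepsilon_s\|v_s\|_K\le\sqrt{2\pi}\sup_{\|w\|_A\le1}\sum_s\varepsilon_s|w^Tv_s|.$$
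By a second contraction and (3), the expectation of this supremum is at most
$$\mathbb E\Big\|\sum_s\varepsilon_sv_s\Big\|_{A^{-1}}\le\Big(3m\sum_j\frac{\mu_j}{1/\lambda+\mu_j/\rho}\Big)^{1/2}\le\sqrt{3m\rho p_*}.$$
Hence $\mathfrak R\le4\sqrt{48\pi}\,\rho\sqrt{p_*/m}\le50\rho\sqrt{p_*/m}$. ∎

### 3.3 Proof of Theorems 2.3 and 2.4

We begin with a version of Fano's method. Let $\phi(z)=\max(-1,\min(1,z))$. For a scale $b>0$, put $h_K(t)=\phi(M_t(K)/b)$.

**Lemma 3.5.** *Let $\kappa,\nu>0$ and $J\ge2$. Suppose that $K_1,\dots,K_J\in\mathcal K$ satisfy $\|h_{K_a}\|_2^2\le\nu$ and $\|h_{K_a}-h_{K_{a'}}\|_2^2\ge\kappa\nu$ for $a\ne a'$. Then*
$$\mathfrak M_m(X)\ge\frac{\kappa b}{320}\min\Big\{\nu,\sqrt{\frac{\nu\log J}m}\Big\}.$$

*Proof.* Choose
$$\theta=\tfrac12\min\{1,\sqrt{\log J/(m\nu)}\},\qquad f(z)=\tfrac12(1+\theta\phi(z/b)).$$
Then $L_f\le2\theta/b$. By Pinsker's inequality,
$$R_K(\widetilde K)-R_K(K)\ge\tfrac12\theta^2\|h_{\widetilde K}-h_K\|_2^2.$$
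Under the law $P$, draw $a$ uniformly and generate the sample from $K_a$. Under the law $Q$, replace the labels by independent fair signs. A sign with mean $x$ has divergence at most $x^2$ from a fair sign, so
$$\mathrm{KL}(P\|Q)\le m\theta^2\nu\le\tfrac14\log J.$$
Let $W$ be the event $\|h_{\widetilde K}-h_{K_a}\|_2^2<\kappa\nu/4$. By separation, $Q(W)\le1/J$. If $P(W)\ge0.9$, the binary entropy of $P(W)$ is below $0.33$, and data processing gives
$$\mathrm{KL}(P\|Q)\ge0.9\log J-0.33>\tfrac14\log J,$$
a contradiction. The average excess risk is therefore at least $\kappa\nu\theta^2/80$. Divide by $L_f$. ∎

We will use the Gilbert–Varshamov bound in the following form.

**(GV)** A subset of $\{\pm1\}^l$ of density $\zeta$ contains at least $\zeta e^{l/8}$ points at pairwise Hamming distance greater than $l/4$.

Indeed, the balls of radius $l/4$ around a maximal such family cover the subset, and each has density at most $e^{-l/8}$.

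In the next two lemmas, $\mu_1\ge\dots\ge\mu_p>0$ is a prescribed sequence. In each construction $XX^T/n$ is diagonal, and its nonzero entries are an initial segment of this sequence. In particular, $X$ is dominated.

**Lemma 3.6.** *Let $N\le\min(n,p)$. Take $x_j=\sqrt{n\mu_j}\,e_j$ for $j\le N$ and $x_j=0$ for $N<j\le n$. Suppose there are $J\ge2$ subsets of $\{1,\dots,N\}$, each of size at most $v$, whose pairwise symmetric differences have size at least $v/4$. If $1\le v\le n/4$, $0<b\le\gamma$ and $bv\le\lambda n\mu_N$, then*
$$\mathfrak M_m(X)\ge cb\min\Big\{\frac vn,\sqrt{\frac{v\log J}{nm}}\Big\}.$$

*Proof.* For each subset $S$, let
$$K_S=\sum_{j\in S}\frac b{n\mu_j}e_je_j^T.$$
Its trace is at most $\lambda$, and $M_t(K_S)=b(\mathbf 1_S(j)-\mathbf 1_S(k))$. So $K_S\in\mathcal K$ and $\|h_{K_S}\|_2^2\le2v/n$.

Let $z=|S\triangle S'|\le n/2$. Exactly one of $j,k$ belongs to $S\triangle S'$ with probability $\frac{2z(n-z)}{n(n-1)}\ge z/n$. Hence $\|h_{K_S}-h_{K_{S'}}\|_2^2\ge v/(4n)$. Apply Lemma 3.5 with $\nu=2v/n$ and $\kappa=1/8$. ∎

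**Lemma 3.7.** *Let $N\ge16$ be a power of two, let $n=3N\le p$, and let $\omega>0$. In each case below, the items span the first $n$ coordinates, where $X=\sqrt n\operatorname{diag}(\sqrt{\mu_1},\dots,\sqrt{\mu_n})\,O$ for a suitable orthogonal matrix $O$.*

*(i) If $\omega\le\min\{\lambda\mu_n,\gamma\sqrt N\}$, then for every $m$,*
$$\mathfrak M_m(X)\ge c\,\omega\min\{N^{-1/2},\sqrt{N/m}\}.$$

*(ii) If $1\le r\le N$ is an integer and $\omega\le\min\{\lambda\mu_{3r},\frac\gamma3\sqrt{r/\log N}\}$, then for every $m$,*
$$\mathfrak M_m(X)\ge c\sqrt{\omega\min(\omega,\lambda\mu_n)}\,\min\{r^{-1/2},\sqrt{N/m}\}.$$

*Proof.* Work in the first $n$ coordinates, where $X$ is invertible. Every psd matrix $G$ is then the Gram matrix $X^TKX$ of the metric $K=X^{-T}GX^{-1}$. Split the items into groups $A,B,C$ of size $N$. A triplet belongs to $A\times B\times C$ with probability at least $1/27$.

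*(i)* Take $O=I$. There is an absolute constant $C_0\ge4$ such that at least half of all $N\times N$ sign matrices $\sigma$ satisfy $\|\sigma\|\le C_0\sqrt N$ [16, Theorem 4.4.5]. For such $\sigma$, put
$$G_\sigma=\omega I+\frac\omega{C_0\sqrt N}\begin{pmatrix}0&\sigma&0\\\sigma^T&0&0\\0&0&0\end{pmatrix}\succeq0.$$
The corresponding metric has trace at most $\omega/\mu_n\le\lambda$. Its triplet differences are at most $4\omega/(C_0\sqrt N)\le\gamma$ in absolute value.

With $b=2\omega/(C_0\sqrt N)$, we have $h_K(i,j,k)=-\sigma_{ij}$ on $A\times B\times C$. By (GV), Lemma 3.5 applies with $\nu=1$, $\kappa=1/27$ and $\log J\ge N^2/16$.

*(ii)* Put $\eta=3\sqrt{\log N/r}$. Choose $r$ rows of an $N\times N$ Hadamard matrix uniformly without replacement, and divide by $\sqrt r$. The resulting matrix $U$ has unit columns $u_i$ and satisfies $UU^T=(N/r)I$. Hoeffding's inequality, which also holds without replacement [17], gives
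$$\mathbb P(|u_i^Tu_j|>\eta)\le2e^{-r\eta^2/2}=2N^{-9/2}\qquad(i\ne j).$$
By a union bound, we can fix $U$ with all these inner products at most $\eta$ in absolute value.

For $\sigma\in\{\pm r^{-1/2}\}^{r\times N}$ with columns $\sigma_j$, put $g_\sigma(i,j)=\sqrt r\,u_i^T\sigma_j$. Call $\sigma$ *good* if both of the following hold:

- $|u_i^T\sigma_j|\le\eta$ for all $i,j$, and $|\sigma_i^T\sigma_j|\le\eta$ for all $i\ne j$;
- $N^{-2}\sum_{i,j}g_\sigma(i,j)^4\le12$.

For uniform $\sigma$, the first condition fails with probability at most $3N^{-5/2}\le1/4$, by Hoeffding's inequality. The second fails with probability at most $1/4$, by Markov's inequality and $\mathbb Eg_\sigma(i,j)^4\le3$. So at least half of all $\sigma$ are good.

Let $\alpha=\min(1,\lambda\mu_n/\omega)^{1/2}$. For good $\sigma$, define
$$Z_\sigma=\frac{\sqrt\omega}2\begin{pmatrix}U&\alpha\sigma&0\\0&\sqrt{1-\alpha^2}\,U&0\\0&0&U\end{pmatrix},\qquad G_\sigma=Z_\sigma^TZ_\sigma.$$
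All columns of $Z_\sigma$ have squared norm $\omega/4$. Distinct columns have inner product at most $\omega\eta/4$ in absolute value. Hence $|M_t(K)|\le\omega\eta\le\gamma$.

Choose $O$ so that its first $3r$ rows span the row space of $\operatorname{diag}(U,U,U)$. Then the block diagonal part of $Z_\sigma$ uses only the first $3r$ feature coordinates. Separating it from the block $\alpha\sigma$ gives
$$\sqrt{\operatorname{tr}K}=\|Z_\sigma X^{-1}\|_F\le\frac{\sqrt\omega}2\Big(\frac1{\sqrt{\mu_{3r}}}+\frac\alpha{\sqrt{\mu_n}}\Big)\le\sqrt\lambda.$$
Thus every good $\sigma$ gives a member of $\mathcal K$.

By (GV), there are $J\ge e^{Nr/16}$ good matrices that pairwise differ in more than $Nr/4$ entries. Any two of them satisfy
$$\frac1{N^2}\sum_{i,j}\big(g_\sigma(i,j)-g_{\sigma'}(i,j)\big)^2=\frac1N\|\sigma-\sigma'\|_F^2\ge1.$$
Since $(|z|-4)_+\le z^2/16$, clipping $g_\sigma$ to $[-4,4]$ moves it by at most $\sqrt{12}/16<1/4$ in root mean square. So $\phi(g_\sigma/4)$ and $\phi(g_{\sigma'}/4)$ are at least $1/8$ apart in root mean square.

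With $b=2\omega\alpha/\sqrt r$, we have $h_K(i,j,k)=-\phi(g_\sigma(i,j)/4)$ on $A\times B\times C$. Apply Lemma 3.5 with $\nu=1$ and $\kappa=1/(27\cdot64)$, and note that $\omega\alpha=\sqrt{\omega\min(\omega,\lambda\mu_n)}$. ∎

*Proof of Theorem 2.3.* We distinguish two cases.

*Case $\gamma\ge\lambda\mu$.* Use Lemma 3.6 with
$$N=n=\max\{8,\lceil1/\mu\rceil\},\quad\mu_j=1/n,\quad b=\gamma/4,\quad v=\max\{1,\lfloor\lambda/(8\gamma)\rfloor\}.$$
The items are standard basis vectors, and $1/\mu\le n\le\min(p,8/\mu)$. Also $v\le n/8$ and $\lambda/(16\gamma)\le v\le4\lambda/\gamma$. In particular $bv\le\lambda$.

A uniform $v$-subset meets a fixed $v$-subset in at least $v/2$ points with probability at most $2^v(v/n)^{v/2}$. A maximal family of $v$-subsets with pairwise intersections smaller than $v/2$ therefore has size $J$ satisfying
$$\log J\ge\frac v2\log\frac n{4v}\ge\frac v2\log\max\Big\{2,\frac\gamma{16\lambda\mu}\Big\}\ge cv\log\Big(e+\frac\gamma{\lambda\mu}\Big).$$
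Lemma 3.6 yields
$$\mathfrak M_m(X)\ge c\lambda\min\Big\{\mu,\sqrt{\frac\mu m\log\Big(e+\frac\gamma{\lambda\mu}\Big)}\Big\},$$
which implies the claim.

*Case $\gamma<\lambda\mu$.* Put
$$n_0=\min\big\{p,\ \max\{48,\ 1/\mu,\ (\lambda/\gamma)^{2/3}\}\big\}.$$
Let $N$ be the largest power of two with $3N\le n_0$, and take every $\mu_j=1/n_0\le\mu$. The items in Lemma 3.7 then have squared norm $3N/n_0\le1$.

Set $\omega=\min\{\lambda/n_0,\gamma\sqrt N\}$. Since $N>n_0/6$,
$$\frac{\lambda^2N}{n_0^2}\ge c\min\{\lambda^2\mu,\lambda^{4/3}\gamma^{2/3}\},\qquad\gamma^2N^2\ge c\min\{\gamma^2p^2,\lambda^{4/3}\gamma^{2/3}\}.$$
The logarithm in $\mathcal C$ is at most $\log(e+1)$ in this case, so $\omega^2N\ge c\,\mathcal C$. Also $\omega\ge\gamma/48$, because $\gamma<\lambda\mu\le\lambda$.

Let $r=\lceil9(\omega/\gamma)^2\log N\rceil$. Then $\omega/\sqrt r\ge c\gamma/\sqrt{\log p}$. Apply Lemma 3.7(ii) if $r\le N$, and Lemma 3.7(i) otherwise. In both cases,
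$$\mathfrak M_m(X)\ge c\,\omega\min\{r^{-1/2},\sqrt{N/m}\}\ge c\min\{\gamma/\sqrt{\log p},\sqrt{\mathcal C/m}\}.\qquad∎$$

*Proof of Theorem 2.4.* Put $\rho=\gamma\sqrt{d_*}$, and let $l$ maximize $j\min(\rho,\lambda\mu_j)$ over $j\le p$. Summing the harmonic series gives
$$\gamma^2d_*p_*=\rho\sum_j\min(\rho,\lambda\mu_j)\le\log(ep)\,\rho\,l\min(\rho,\lambda\mu_l). \tag{10}$$

Suppose first that $d_*<48$, so $\rho<7\gamma$. Use Lemma 3.6 with
$$N=v=l,\qquad b=\gamma,\qquad n=\lceil4l\max\{1,\gamma/(\lambda\mu_l)\}\rceil.$$
By (GV), there is a suitable family with $\log J\ge l/8$. For $m\ge n$ we obtain
$$\mathfrak M_m(X)\ge c\sqrt{\gamma l\min(\gamma,\lambda\mu_l)/m}.$$
Together with (10), this proves (a) in this case.

Now suppose $d_*\ge48$. By (2), some index $r_0\ge d_*$ has $\lambda\mu_{r_0}\ge\rho$. The choice of $l$ forces $l\ge r_0$. Let $N$ be the largest power of two with $3N\le l$, and set
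$$r=\lfloor d_*/6\rfloor\le N,\qquad\omega=\tfrac\gamma3\sqrt{r/\log N}.$$
Then $c\rho/\sqrt{\log(ep)}\le\omega\le\rho\le\lambda\mu_{3r}$, and $\mu_{3N}\ge\mu_l$. For $m\ge d_*p\ge rN$, Lemma 3.7(ii) gives
$$\mathfrak M_m(X)\ge c\sqrt{\frac{\rho\,l\min(\rho,\lambda\mu_l)}{m\log(ep)}}.$$
Again (10) gives (a).

For (b), let $N$ instead be the largest power of two with $3N\le d_*$. Apply Lemma 3.7(i) with $\omega=\gamma\sqrt N\le\rho\le\lambda\mu_{3N}$, and use $N>d_*/6$. ∎

### 3.4 Proof of Corollary 2.5

We follow the recovery argument of [1]. Put $\Delta=\widehat K-K^*$ and $T=\mathbb E_tM_t(\Delta)^2$. Pinsker's inequality gives $\mathcal E\ge2C_f^2T$.

The identity (9) is linear, so it applies to $\Delta$. Write it as $G=\frac{\bar d}2V+H$, where $H=-\frac12VEV$ is orthogonal to $V$.

Consider two independent uniform pairs of items. Given that they share exactly one item, the mean squared difference of their $d_\Delta$ values is $T$. Given that they are disjoint, it is at most $4T$, by passing through a third pair. The variance of $d_\Delta(i,j)$ is therefore at most $2T$, and $\|H\|_F^2\le n^2T/2$.

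Since $\operatorname{rank}G\le p\le(n-1)/2$, the kernel of $G$ meets $\mathbf 1^\perp$ in dimension at least $(n-1)/2$. On that subspace, $H$ acts as multiplication by $-\bar d/2$. Hence $\|\frac{\bar d}2V\|_F^2\le2\|H\|_F^2$, and
$$\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F^2=\frac{\|G\|_F^2}{n^2}\le\frac{3\|H\|_F^2}{n^2}\le\frac{3T}2\le\frac{3\mathcal E}{4C_f^2}.$$
Take expectations and apply Theorems 2.2 and 2.1. ∎
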